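# The Cost of Frame Asynchronism in Noncoherent Fading Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a peak-power-limited noncoherent multiple-access channel (MAC) with stationary Rayleigh fading of normalised Doppler spread $\delta$, whose users share a symbol clock but cannot align their codewords. For two users, single-antenna terminals and $\delta\le 1/32$, we determine the capacity pre-log region exactly. It is a nonconvex union of two triangles, strictly smaller than the region of time-division multiple access (TDMA). For one receive antenna and any number of users, we determine the whole region to first order as $\delta\to0$, uniformly in the number of users. In particular, $K$ equal-rate users have sum pre-log $1-(1+\frac12+\dots+\frac1K)\delta+o(\delta)$, whereas synchronised users have $1-\delta$. With $n_{\rm r}$ receive antennas and equal rates, the loss with respect to the coherent channel is asymptotic to $n_{\rm r}\delta\log\min(K,1/\delta)$ as both $K$ and $1/\delta$ grow. The converses hold for all codes and decoders, and on–off signalling meets them.

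## I. Introduction and Channel Model

Asyhari, Koch and Guillén i Fàbregas [1], [2] compared two ways of sharing a noncoherent fading MAC. In joint transmission, all users send data simultaneously and the receiver learns all their channels. In TDMA, it learns one channel at a time. With single-antenna terminals, TDMA attains the capacity pre-log region [1]. Both schemes assume synchronised users.

We ask what remains possible without this assumption. Unsynchronised users cannot take turns, so their transmissions either overlap or leave the channel idle. Overlaps cost nothing in pre-log if the receiver knows the fading. We show that they do cost pre-log if it does not, that no code avoids this cost when the fading is slow, and we compute the cost.

There are $K$ users. User $s$ has $n_{{\rm t},s}$ antennas and the receiver has $n_{\rm r}$. The output at time $k\in\mathbb Z$ is
$$
\boldsymbol Y_k=\sqrt{\mathsf{SNR}}\sum_{s=1}^K\mathbb H_{s,k}\boldsymbol x_{s,k}+\boldsymbol Z_k. \tag{1}
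$$
Every entry of $\boldsymbol x_{s,k}$ has magnitude at most one, and the noise entries are i.i.d. $\mathcal{CN}(0,1)$. The entries of the fading matrices are independent, stationary, circularly-symmetric Gaussian processes of unit variance. Their common spectral density $f_H(\lambda)$ is positive for $|\lambda|\le\lambda_D$ and zero elsewhere, and we put $\delta\triangleq2\lambda_D<1$. Fading, noise and inputs are independent. No terminal knows the fading realisation.

We use the totally asynchronous model of [7]–[9]. Each user transmits an unending sequence of length-$n$ codewords carrying independent uniform messages. The sequence of user $s$ is delayed by $\Delta_s$, where the delays are independent and uniform on $\{0,\dots,n-1\}$. The receiver knows the delays and the transmitters do not. Each message is decoded from a finite, arbitrarily long window of outputs, by the same rule in every codeword period. A rate tuple is achievable if the error probability per message, averaged also over the delays, can be made arbitrarily small.

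The *capacity pre-log region* $\mathcal P$ is the closure of the set of $\boldsymbol\Pi=(\Pi_1,\dots,\Pi_K)\ge0$ for which $\boldsymbol\Pi\log\mathsf{SNR}$ is achievable at all sufficiently large SNR. Logarithms are natural. For a set $S$ of users we write $\Pi(S)=\sum_{s\in S}\Pi_s$, and likewise for other tuples.

## II. Transmission Scheme

User $s$ employs one antenna and has a duty cycle $p_s\in[0,1]$. For a large integer $B$, it is *on* during the first $\lfloor p_sB\rfloor B^{s-1}$ of every $B^s$ instants and silent otherwise. These are protocol sequences in the manner of Massey and Mathys [11]. The on- and off-periods of user $s$ last for multiples of $B^{s-1}$, which is a period of users $1,\dots,s-1$. Hence, for all delays, the users are on independently of each other in the sense of time averages.

A codeword consists of $M$ frames of length $\ell$, where $\ell$ is a multiple of $B^K$. Each frame has its own random codebook, with symbols i.i.d. uniform on the unit disc at the on-instants. The $M$ frame indices are protected by an outer Reed–Solomon code. The receiver decodes all users jointly, as described in Section V-A.

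Let $\mathcal A$ be a random set containing each user $s$ independently with probability $p_s$, and define
$$
\psi(S)\triangleq\mathsf E\Big[\min(n_{\rm r},|\mathcal A\cap S|)-n_{\rm r}\delta\,|\mathcal A|\,1\{\mathcal A\cap S\ne\emptyset\}\Big]. \tag{2}
$$

**Proposition 1.** *If $\Pi_s>0$ for all $s$ and $\Pi(S)\le\psi(S)$ for all $S$, then $\boldsymbol\Pi\in\mathcal P$.*

## III. The Asynchronous MAC Pre-Log

A single user with one receive antenna has capacity pre-log $1-\delta$, for one transmit antenna [3] or several [4]. As observed in [1], this bounds the sum pre-log of the MAC, so for $n_{\rm r}=1$ the synchronous region is the TDMA region $\sum_s\Pi_s\le1-\delta$. For two single-antenna users, pilot-assisted joint transmission gives $\Pi_1+\Pi_2\le1-2/L^*$, where $L^*=\lfloor1/\delta\rfloor$ [1]. Lower bounds for several receive antennas appear in [5], [2]. The synchronous two-user block-fading MAC with single-antenna users was solved in [6].

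For memoryless MACs, frame asynchronism only removes the convex hull from the capacity formula [7], [8], so it leaves the sum capacity unchanged. Verdú [10] showed, for discrete channels with finite memory, that it forces stationary inputs and can reduce the sum capacity. We use his reduction to stationary inputs, but it leaves an optimisation over all stationary processes. In the collision channel [11], the cost of an overlap is part of the model. In (1) it has to be derived, since users may vary their powers, occupy narrow bands, or send structured signals that partly share a subspace. We know of no earlier determination of the pre-log of (1) for unsynchronised users.

**Theorem 1.** *Let $K=2$, $n_{{\rm t},1}=n_{{\rm t},2}=n_{\rm r}=1$ and $\delta\le1/32$. Then*
$$
\mathcal P=\Big\{\Pi_1,\Pi_2\ge0:\ \Pi_1+\Pi_2+\frac{\delta}{1-2\delta}\min(\Pi_1,\Pi_2)\le1-\delta\Big\}. \tag{3}
$$

For more users we describe $\mathcal P$ along rays. Number the users so that their rate shares satisfy $w_1\ge\dots\ge w_K>0$, with $\sum_sw_s=1$. Let $\Pi^*(\boldsymbol w)=\max\{t:t\boldsymbol w\in\mathcal P\}$ be the largest sum pre-log with these shares. Put $W_s=w_1+\dots+w_s$ and
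$$
G_\tau(\boldsymbol w)\triangleq\sum_{s=1}^K\frac{w_s}{\tau+W_s}.
$$

**Theorem 2.** *Let $n_{\rm r}=1$. As $\delta\to0$,*
$$
1-\Pi^*(\boldsymbol w)=(1+o(1))\,\delta\,G_\delta(\boldsymbol w), \tag{4}
$$
*uniformly in $K$, $\boldsymbol w$, $f_H$ and the numbers of transmit antennas.*

**Theorem 3.** *Fix $n_{\rm r}$ and let $w_s=1/K$. As $\min(K,1/\delta)\to\infty$,*
$$
n_{\rm r}-\Pi^*(\boldsymbol w)=(1+o(1))\,n_{\rm r}\,\delta\log\min(K,1/\delta), \tag{5}
$$
*uniformly in $f_H$ and the numbers of transmit antennas.*

The proofs are given in Section V.

**Remark 1.** Theorem 1 needs some restriction on $\delta$. For $\delta=0.4$ and $p_1=p_2=0.6$, Proposition 1 yields $\Pi_1=\Pi_2=0.18$, whereas (3) would allow only $0.15$. We have not optimised the constant $1/32$, and the exact region for faster fading remains open.

## IV. Asynchronous Transmission vs. TDMA

### A. Two Users

The region (3) is the union of the triangle
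$$
\frac{\Pi_1}{1-\delta}+\frac{\Pi_2}{1-2\delta}\le1
$$
and its mirror image. The user with the larger rate is always on. The other one transmits part of the time, and only then must the receiver track two channels.

The region strictly contains the joint-transmission region of [1]. Its convex hull is the TDMA region, whose sloping edge it touches only at the two endpoints. At equal rates the sum pre-log is
$$
\frac{2(1-\delta)(1-2\delta)}{2-3\delta}=1-\tfrac32\delta+O(\delta^2).
$$
The condition $\delta\le1/32$ covers the indoor and urban Doppler spreads listed in [1], and the slower rural ones.

### B. Many Users, One Receive Antenna

For equal rates,
$$
G_\delta=\sum_{s=1}^K\frac1{s+\delta K}=\log\min(K,1/\delta)+O(1). \tag{6}
$$
For fixed $K$ and $\delta\to0$, the pre-log loss is therefore
$$
\delta\ \text{ for TDMA},\qquad\Big(1+\frac12+\dots+\frac1K\Big)\delta\ \text{ without synchronisation},\qquad K\delta\ \text{ for orthogonal pilots from all users}.
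$$
The middle value is approached when user $s$ has duty cycle close to $1/s$. Thus equal rates call for very unequal duty cycles.

For $K\ge1/\delta$, orthogonal pilots would fill the whole transmission. By Theorem 2, the optimal loss is then only $(1+o(1))\delta\log(1/\delta)$, however large $K$ is.

### C. Several Receive Antennas

If $K\ge n_{\rm r}$, synchronised users can take turns in groups of $n_{\rm r}$. By Proposition 1 they then lose at most $n_{\rm r}^3\delta$, whatever the value of $K$. Theorem 3 shows that no fixed number of receive antennas removes the logarithmic factor caused by asynchronism.

## V. Proofs

For $\mathsf A\succeq0$ we write $\operatorname{ld}\mathsf A=\log\det(\mathsf I+\mathsf A)$. This function is increasing and concave, and $\operatorname{ld}(\mathsf A+\mathsf B)-\operatorname{ld}\mathsf A$ is nonincreasing in $\mathsf A$. In particular, $\operatorname{ld}$ is subadditive.

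### A. Proof of Proposition 1

We fix $\epsilon>0$ and choose $M$, $\mathsf{SNR}$, $B$ and $\ell$ large, in this order. Here $O(\cdot)$ is uniform in the last three. Each frame codebook of user $s$ has $\exp((1-\epsilon)\ell\,\Pi_s\log\mathsf{SNR}+O(1))$ entries. The outer code corrects $\epsilon M+1$ frames, at a relative rate loss of order $\epsilon$.

To decode a codeword, the receiver observes the window occupied by its first $M-1$ frames. At most $M$ frames of each user meet this window. They come from distinct codebooks, and at most two of them are incomplete.

For a set $\mathcal E$ of these frames, let $\mathcal U$ be the set of instants in the window at which a frame of $\mathcal E$ is on. Define
$$
\imath_{\mathcal E}=\log\frac{p(\boldsymbol y_{\mathcal U}\mid\boldsymbol x)}{p(\boldsymbol y_{\mathcal U}\mid\boldsymbol x_{\mathcal E^c})},
$$
where the denominator averages the frames in $\mathcal E$ over the random-coding law. We use threshold decoding [12]. The receiver selects any choice of frames such that, for every $\mathcal E$ with $|\mathcal E|\ge\epsilon M$, the value $\imath_{\mathcal E}$ exceeds by $\ell$ the sum of the log-sizes of the codebooks in $\mathcal E$.

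A choice that is wrong exactly on $\mathcal E$ reaches a threshold $\gamma$ in test $\mathcal E$ with probability at most $e^{-\gamma}$. So, except with probability $2^{KM}e^{-\ell}$, every admissible choice has fewer than $\epsilon M$ wrong frames, which the outer code corrects. It remains to show that the true choice is admissible with probability tending to one as $\ell\to\infty$.

At time $k$, let $a_k$ be the number of users that are on. Let $m_k$ be the smaller of $n_{\rm r}$ and the number of frames of $\mathcal E$ that are on.

*Numerator.* Given the inputs, the outputs are Gaussian. By Szegő's theorem and Jensen's inequality, the fading covariance $\mathsf K_I$ on an interval $I$ satisfies
$$
\operatorname{ld}(\mathsf{SNR}\,\mathsf K_I)\le|I|(\delta\log\mathsf{SNR}+2)+c(\mathsf{SNR})
$$
for some $c(\mathsf{SNR})$. The on-instants of each user in $\mathcal U$ form $O(n/B)$ intervals. Take $B\ge c(\mathsf{SNR})+\log\mathsf{SNR}$. Subadditivity over users and intervals gives, with probability tending to one,
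$$
\log p(\boldsymbol Y_{\mathcal U}\mid\boldsymbol X)\ge-n_{\rm r}\delta\sum_{k\in\mathcal U}a_k\log\mathsf{SNR}-O(n).
$$

*Denominator.* By Markov's inequality, $p(\boldsymbol Y_{\mathcal U}\mid\boldsymbol X_{\mathcal E^c})\le e^{\ell}p(\boldsymbol Y_{\mathcal U}\mid\boldsymbol X_{\mathcal E^c},\mathbb H)$ except with probability $e^{-\ell}$. The last density factorises over $k$. Its $k$th factor is $O(\mathsf{SNR}^{-m_k}|\mu_k|^{-2})$, where $\mu_k$ is an $m_k\times m_k$ minor of the fading matrix. The ergodic theorem, applied to the finitely many minors, gives $\sum_k\log^+|\mu_k|^{-2}=O(n)$ with probability tending to one.

Consequently
$$
\imath_{\mathcal E}\ge\sum_{k\in\mathcal U}(m_k-n_{\rm r}\delta a_k)\log\mathsf{SNR}-O(n).
$$
The frame boundaries cut the window into at most $KM$ segments. On each segment, the set $S$ of users whose current frame lies in $\mathcal E$ is constant. The sum over the segment is its length times $\psi(S)+O(1/B)$, up to an error that does not grow with $\ell$. Since $\psi(S)\ge\Pi(S)$,
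$$
\imath_{\mathcal E}\ge\ell\Big(\sum_{\text{frames in }\mathcal E}\Pi_s-2K\max_s\Pi_s\Big)\log\mathsf{SNR}-O(n),
$$
where $\Pi_s$ refers to the user who owns the frame. This exceeds the threshold if $\epsilon^2M\min_s\Pi_s>2K\max_s\Pi_s$ and the SNR is large. All estimates are uniform in the delays. ∎

### B. Achievability in Theorems 1–3

We first record that $1/2\le G_\delta\le\log(1+1/\delta)$ and that, uniformly in $K$ and $\boldsymbol w$,
$$
G_\tau=(1+o(1))G_\delta\qquad\text{if }\tau=\delta^{1+o(1)},\ \delta\to0. \tag{7}
$$
If $w_1\ge\sqrt\delta$, this holds term by term. Otherwise, comparison with integrals gives $G_\delta\ge\log(1/(2\sqrt\delta))$ and $|G_\tau-G_\delta|\le|\log(\tau/\delta)|$.

Put $\bar p=\sum_sp_s$ and $\pi(S)=\Pr(\mathcal A\cap S\ne\emptyset)$. Conditioning on the first member of $\mathcal A\cap S$ shows that
$$
\mathsf E\big[|\mathcal A|\,1\{\mathcal A\cap S\neq\emptyset\}\big]\le\min\big(\bar p,\ (1+\bar p)\pi(S)\big). \tag{8}
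$$

*Theorem 1.* Take $p_1=1$ and $p_2=p\in(0,1)$. Then $\psi(\{2\})=p(1-2\delta)$ and $\psi(\{1\})=\psi(\{1,2\})=1-\delta-p\delta$. Hence $((1-p)(1-\delta),\,p(1-2\delta))\in\mathcal P$. Exchanging the users gives the other triangle.

*Theorem 2.* Fix $\eta\in(0,1)$, put $\tau=\eta\delta$ and $W_0=0$, and take
$$
1-p_s=\frac{\tau+W_{s-1}}{\tau+W_s}\,e^{-\eta w_s}.
$$
Then $\bar p\le G_\tau+\eta$, so $\delta\bar p\to0$ uniformly. Without the exponential factors, user $s$ would be the last member of $\mathcal A$ with probability $w_s/(1+\tau)$. So, with $x=w(S)$,
$$
\pi(S)\ge\frac{x}{1+\tau}+(1-x)(1-e^{-\eta x}).
$$

- If $x\ge1/(1+\eta)$, then (8) gives $\psi(S)\ge x(1-\tau-(1+\eta)\delta\bar p)$.
- Otherwise it gives $\psi(S)\ge x(1-\tau+\eta^2/4)(1-\delta(1+\bar p))$, which is at least $x$ for small $\delta$.

Thus $1-\Pi^*\le\delta\big(\eta+(1+\eta)(G_\tau+\eta)\big)$. Apply (7) and let $\eta\to0$.

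*Theorem 3.* Fix $\eta\in(0,1/2)$, put $\theta=\eta/(1+\eta)$, and define $C$ by $\theta^{-n_{\rm r}}e^{-C/3}=1/10$. For large $K$ take
$$
p_s=1\ \ (s\le n_{\rm r}),\qquad p_s=\frac{1+\eta}{s+\delta K}+\frac CK\ \ (s>n_{\rm r}).
$$
Then $\bar p\le(1+\eta)G_\delta+C+n_{\rm r}$. Put $t=1-\delta-\delta\bar p$. Chernoff's bound says that a sum of independent indicators with mean $\mu$ is below $n_{\rm r}$ with probability at most $\theta^{-n_{\rm r}}e^{-\mu/(1+\eta)}$.

Suppose that $S$ omits $i\le K/2$ users. Then
$$
\mathsf E|\mathcal A\cap S|\ge(1+\eta)\log\frac K{i+2+\delta K}+\frac C2 .
$$
Hence $\Pr(|\mathcal A\cap S|<n_{\rm r})\le0.3\,i/K+\delta$ for $i\ge1$, and this probability is zero for $i=0$. It follows that $\psi(S)\ge n_{\rm r}(t-0.3\,i/K)\ge n_{\rm r}t|S|/K$ once $t\ge0.3$.

Suppose that $|S|<K/2$. Then $|\mathcal A\cap S|$ dominates a $\mathrm{Bin}(|S|,C/K)$ variable. The function $j\mapsto\mathsf E\min(n_{\rm r},\mathrm{Bin}(j,C/K))$ is concave, vanishes at $0$, and is at least $0.9n_{\rm r}$ at $j=\lceil K/2\rceil$. By (8),
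$$
\psi(S)\ge1.5\,n_{\rm r}\frac{|S|}K\big(1-n_{\rm r}\delta(1+\bar p)\big)\ge n_{\rm r}\frac{|S|}K
$$
for small $\delta$. Thus $\Pi^*\ge n_{\rm r}t$, and (6) completes the proof. ∎

### C. Reduction to a Cyclic Channel

We now prepare the converses. Vectors are indexed by $N$ time instants, where $N$ is chosen large after the SNR. Constants in $O(\cdot)$ depend on neither $N$ nor the SNR. Put $\nu=N\log\mathsf{SNR}$, and write $A\lesssim A'$ for $A\le A'+o(\nu)$ as $\mathsf{SNR}\to\infty$.

Let $[\cdot]$ round entrywise to $(\mathbb Z+\frac12)+\mathrm i(\mathbb Z+\frac12)$. Let $\mathcal H$ denote discrete entropy and $\mathsf D_{\boldsymbol x}$ the diagonal matrix with diagonal $\boldsymbol x$. We use three elementary facts.

**(F1)** If $W$ is scalar and $\mu=\mathsf E\log(1+|W|^2)$, then $h(W)$ and $\mathcal H([W])$ are at most $\mu+\log(1+\mu)+O(1)$.

This follows, as in the duality method [13], by comparison with the density $\frac\gamma\pi(1+|w|^2)^{-1-\gamma}$, where $\gamma=1/(1+\mu)$. For $[W]$, first add a uniform dither.

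**(F2)** If $\mathsf E\boldsymbol A\boldsymbol A^\dagger\preceq\Gamma$, then $\mathcal H([\boldsymbol A])\le\operatorname{ld}\Gamma+O(N)$.

This follows from dithering and the Gaussian entropy bound. It implies that a perturbation of $\boldsymbol A$ with mean square $O(N)$ changes $\mathcal H([\boldsymbol A]\mid T)$ by $O(N)$. It also implies that $h(\boldsymbol A+\boldsymbol Z\mid T)=\mathcal H([\boldsymbol A]\mid T)+O(N)$ for unit white Gaussian noise $\boldsymbol Z$ independent of $(\boldsymbol A,T)$.

**(F3)** Let $\mathsf F$ consist of $uN$ columns of the unitary Fourier matrix. For a positive vector $\boldsymbol a$ and a matrix $\Sigma\succ0$,
$$
\log\det(\mathsf F^\dagger\mathsf D_{\boldsymbol a}\mathsf F)\ge u\sum_k\log a_k,\qquad
\log\det\Sigma\le u\sum_k\log\frac{(\mathsf F\Sigma\mathsf F^\dagger)_{kk}}u .
$$
Both follow from Jensen's inequality in an eigenbasis, since every row of $\mathsf F$ has squared norm $u$.

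Suppose that $\boldsymbol\Pi\log\mathsf{SNR}$ is achievable at all large SNR. At each SNR take a code with error probability at most $1/\log\mathsf{SNR}$. Following [10], let $\boldsymbol X_s$ be a concatenation of $N/n$ codewords, shifted cyclically by $\Delta_s$. These inputs are independent and *cyclically stationary*, meaning that their laws are invariant under cyclic shifts. The number of messages affected by the ends of the block does not grow with $N$. Fano's inequality therefore gives
$$
\Pi(S)\,\nu\lesssim I(\boldsymbol X_S;\boldsymbol Y\mid\boldsymbol X_{S^c})=h(\boldsymbol Y\mid\boldsymbol X_{S^c})-h(\boldsymbol Y\mid\boldsymbol X). \tag{9}
$$

We make two changes. Each alters the noiseless output by $O(N)$ in mean square, so by (F2) it preserves (9).

1. We replace input entries of magnitude below $\mathsf{SNR}^{-1/2}$ by $\mathsf{SNR}^{-1/2}$.
2. We replace the Toeplitz fading covariance $\mathsf K$ by the circulant $\mathsf C$ whose eigenvalues are the averages of $f_H$ over cells of width $1/N$.

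To justify the second change, note that $\|\mathsf K-\mathsf C\|_1=o(N)$ in trace norm. This is immediate for trigonometric polynomials, and it extends to $f_H$ by approximation in $L^1$. The inequality $\|\mathsf K^{1/2}-\mathsf C^{1/2}\|_F^2\le\|\mathsf K-\mathsf C\|_1$ [14] then provides the coupling for large $N$.

The matrix $\mathsf C$ has unit diagonal. After a modulation, it is supported on the frequencies $0,\dots,d-1$, where $d=\delta N+O(1)$.

Let $\mathsf P_u$ project onto the first $uN$ frequencies. Rounding $uN$ has a negligible effect and is ignored. Define
$$
\mathsf M_S(u)=\mathsf{SNR}\sum_{\boldsymbol x}\mathsf D_{\boldsymbol x}\mathsf P_u\mathsf D_{\boldsymbol x}^\dagger,\qquad r(u)=\frac1\nu\,\mathsf E\operatorname{ld}\mathsf M(u),\qquad r=r(\delta).
$$
The sum runs over the signals of all antennas of the users in $S$, and omitting $S$ means all users. We have
$$
h(\boldsymbol Y\mid\boldsymbol X)\gtrsim n_{\rm r}r\nu,\qquad\quad r(u)\le\frac u\delta\,r\quad(u\ge\delta). \tag{10}
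$$

For the first inequality, fix $\epsilon>0$. There is a $\gamma>0$ such that, for large $N$, all but $\epsilon N$ of the $d$ in-band eigenvalues of $\mathsf C$ exceed $\gamma$. So replacing $\mathsf C$ by $\mathsf P_\delta$ in the conditional covariance raises its log-determinant by at most $O(\epsilon\nu)+N\log(1/\gamma)$.

For the second, view $\operatorname{ld}\mathsf M$ as a function of the set of frequencies used. It is submodular. It is also invariant under translation, because modulation commutes with diagonal matrices. It is therefore concave in the length of an interval of frequencies.

Each argument below involves finitely many bounded normalised quantities, such as $r$. We pass to a sequence of SNRs along which they converge and use the same symbols for their limits.

### D. Two Entropy Bounds

The first lemma expresses a dichotomy. Suppose that a signal is multiplied by a bandlimited probe and observed in interference. If the probe can be estimated, the signal adds to the log-determinant. If it cannot, the signal has a short description. The lemma resolves this alternative separately at each time instant.

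**Lemma 1.** *Fix $u\in(0,1)$. Let the vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J$ and the matrices $\Gamma_1,\dots,\Gamma_J\succeq0$ be mutually independent and cyclically stationary, with $\mathsf E|\xi_{j,k}|^2=O(\mathsf{SNR})$ and $\mathsf E\operatorname{ld}\Gamma_j=O(\nu)$. There are numbers $b_j\in[0,1]$, each determined by $u$ and the law of $(\boldsymbol\xi_j,\Gamma_j)$, such that*
$$
u\,b_j\,\nu\le\mathsf E\big[\operatorname{ld}(\Gamma_j+\mathsf D_{\boldsymbol\xi_j}\mathsf P_u\mathsf D_{\boldsymbol\xi_j}^\dagger)-\operatorname{ld}\Gamma_j\big]. \tag{11}
$$
*Moreover, for any vectors $\boldsymbol H=(\boldsymbol H_1,\dots,\boldsymbol H_J)$ independent of the above, with $\mathsf E|H_{j,k}|^2\le1$,*
$$
\mathcal H\Big(\Big[\sum_j\mathsf D_{\boldsymbol H_j}\boldsymbol\xi_j\Big]\,\Big|\,\boldsymbol H\Big)\lesssim\Big(1-\prod_j(1-b_j)\Big)\nu+\sum_j\big(u\nu+\mathsf E\operatorname{ld}\Gamma_j\big). \tag{12}
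$$

*Proof.* Fix $j$, drop the index, and condition on $(\boldsymbol\xi,\Gamma)$. Consider the auxiliary observation $\mathsf D_{\boldsymbol\xi}\boldsymbol g+\boldsymbol V+\boldsymbol Z$. Here $\boldsymbol g$, $\boldsymbol V$ and $\boldsymbol Z$ are independent Gaussian vectors with covariances $\mathsf P_u$, $\Gamma$ and $\mathsf I$. Their minimum mean-square estimation errors have smaller covariances and satisfy
$$
\xi_k\tilde g_k+\tilde V_k+\tilde Z_k=0. \tag{13}
$$
Write the variance of $\tilde g_k$ as $u\,m_k$, where $m_k\in(0,1]$, and put
$$
\beta_k=\min\Big(1,\frac{\log(1/m_k)}{\log\mathsf{SNR}}\Big).
$$
By cyclic stationarity, $b=\mathsf E\beta_k$ does not depend on $k$.

The bracket in (11) is the mutual information between $\boldsymbol g$ and the observation. It equals $-\log\det\Sigma$, where $\Sigma$ is the error covariance of the Fourier coefficients of $\boldsymbol g$. By (F3), this is at least $u\sum_k\log(1/m_k)$, which proves (11).

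Next, reveal $\hat{\boldsymbol g}=[\sqrt{\mathsf{SNR}}\,\tilde{\boldsymbol g}]/\sqrt{\mathsf{SNR}}$ and $[\tilde{\boldsymbol V}]$. By (F2), their entropy given $\Gamma$ is at most $u\nu+\mathsf E\operatorname{ld}\Gamma+O(N)$. Estimate $\xi_k$ by $\hat\xi_k=-[\tilde V_k]/\hat g_k$. By (13), $e_k=\xi_k\hat g_k+[\tilde V_k]$ has mean square $O(1)$. Our choice of lattice ensures that $4|\hat g_k|^2\ge\max(|\tilde g_k|^2,1/\mathsf{SNR})$. Hence
$$
|\xi_k-\hat\xi_k|^2\le\mathsf{SNR}^{\beta_k}\zeta_k,\qquad\zeta_k=4|e_k|^2\max\big(1,m_k/|\tilde g_k|^2\big).
$$
Since $|\tilde g_k|^2/(um_k)$ is exponential with unit mean, $\mathsf E\log(1+\zeta_k)=O(1)$.

Do this independently for each $j$. Conditioning on the $\Gamma_j$ does not change the left side of (12). Given the revealed quantities, (F1) bounds the remaining entropy by
$$
\sum_k\mathsf E\big[\max_j\beta_{j,k}\big]\log\mathsf{SNR}+o(\nu).
$$
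Finally, $\max_j\beta_{j,k}\le1-\prod_j(1-\beta_{j,k})$, and the factors are independent with means $1-b_j$. ∎

The last step is where asynchronism matters. Synchronised users could make their profiles $\mathsf E\beta_{j,k}$ disjoint in time.

The second lemma supplies the exact coefficient in Theorem 1. It is an analogue of the fact that a sequence of linear complexity $L$ is determined by $2L$ symbols [15].

**Lemma 2.** *Let $m=\Theta(N)$ with $m\le N$. Let $\boldsymbol s=(s_0,\dots,s_{2m-1})$ have a density, with $\mathsf E\|\boldsymbol s\|^2=O(N\,\mathsf{SNR}^2)$. Let $\mathsf T=(s_{i+j}/\sqrt N)_{0\le i,j<m}$. Then*
$$
h(\boldsymbol s)\lesssim2\,\mathsf E\operatorname{ld}(\mathsf T^\dagger\mathsf T).
$$

*Proof.* Let $\mathsf T_{i,j}$ be the upper-left $i\times j$ block of $\mathsf T$, and put $\Phi_{i,j}=\operatorname{ld}(\mathsf T_{i,j}^\dagger\mathsf T_{i,j})$. Then $\Phi$ is nondecreasing in both indices and vanishes if either is zero. Also $\mathsf E\Phi_{m,m}=O(\nu)$.

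The Hermitian matrix
$$
\begin{pmatrix}\mathsf I&\mathsf T_{i,j}\\\mathsf T_{i,j}^\dagger&-\mathsf I\end{pmatrix}
$$
has determinant $(-1)^je^{\Phi_{i,j}}$. Take its $2\times2$ Schur complement in the corresponding matrix for $(i+1,j+1)$. The diagonal entries are $e^{\Phi_{i+1,j}-\Phi_{i,j}}$ and $-e^{\Phi_{i,j+1}-\Phi_{i,j}}$. The off-diagonal entry $e_{i,j}$ is $s_{i+j}/\sqrt N$ minus a function of $s_0,\dots,s_{i+j-1}$. Computing the determinant gives
$$
|e_{i,j}|^2=e^{\Phi_{i+1,j+1}-\Phi_{i,j}}(1-e^{-c_{i,j}}),\qquad c_{i,j}\triangleq\Phi_{i+1,j+1}-\Phi_{i+1,j}-\Phi_{i,j+1}+\Phi_{i,j}.
$$
Thus $c_{i,j}\ge0$, $\sum_{i,j}c_{i,j}=\Phi_{m,m}$, and
$$
\log(1+N|e_{i,j}|^2)\le\Phi_{i+1,j+1}-\Phi_{i,j}+\log(1+Nc_{i,j}). \tag{14}
$$

Put $L=\lceil m/\log\mathsf{SNR}\rceil$. By averaging, there is an $l<L$ such that the two diagonals $j-i\in\{l,l+1\}$ have
$$
\sum\mathsf Ec_{i,j}\le2\,\mathsf E\Phi_{m,m}/L=O(\log^2\mathsf{SNR}).
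$$
On these diagonals, $i+j$ takes each value $l,\dots,2m-2-l$ once. In the chain rule for $h(\boldsymbol s)$, bound the corresponding terms by applying (F1) to $\sqrt Ne_{i,j}$ and using (14).

The differences of $\Phi$ telescope along each diagonal and contribute at most $2\,\mathsf E\Phi_{m,m}$. By Jensen's inequality, the logarithmic terms contribute $O(N\log\log\mathsf{SNR})$. The other $2l+1$ entries of $\boldsymbol s$ contribute $O(L\log\mathsf{SNR})=O(N)$ by the Gaussian bound. ∎

### E. Converse for Theorem 1

Write $\mathsf D_s=\mathsf D_{\boldsymbol X_s}$, $\kappa=(1-2\delta)/\delta$ and
$$
\alpha_s=\frac{\mathsf E\log|X_{s,k}|^{-2}}{\log\mathsf{SNR}}\in[0,1].
$$
By (F3) and a rank bound,
$$
u(1-\alpha_s)\nu\le\mathsf E\operatorname{ld}\mathsf M_s(u)\lesssim u\nu. \tag{15}
$$

*The sum rate.* For $a,a'\in[0,1]$ we have $\min(a,a')\ge aa'$. Independence of the inputs therefore gives $\mathsf E\log(1+|Y_k|^2)\le(1-\alpha_1\alpha_2)\log\mathsf{SNR}+O(1)$. By (F1), (9) and (10),
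$$
\Pi_1+\Pi_2\le1-\alpha_1\alpha_2-r. \tag{16}
$$

*The individual rates.* We claim that
$$
\Pi_2\le\kappa(r-\delta)+2\alpha_1. \tag{17}
$$
Consider
$$
\boldsymbol Y'=\mathsf D_1^{-1}\boldsymbol Y=\sqrt{\mathsf{SNR}}\,\boldsymbol H_1+\boldsymbol U,\qquad\boldsymbol U=\mathsf D_1^{-1}\big(\sqrt{\mathsf{SNR}}\,\mathsf D_2\boldsymbol H_2+\boldsymbol Z\big).
$$
Then $h(\boldsymbol Y\mid\boldsymbol X_1)=h(\boldsymbol Y'\mid\boldsymbol X_1)-\alpha_1\nu$.

Put $m=\lfloor(N-d)/2\rfloor$ and $v=m/N$, so that $v\to(1-\delta)/2$. Let $\boldsymbol s$ be the Fourier coefficients of $\boldsymbol Y'$ at the frequencies $d,\dots,d+2m-1$. They are also those of $\boldsymbol U$. Let $\boldsymbol\theta$ be the remaining coefficients and $\mathsf F$ the corresponding Fourier columns.

Given $(\boldsymbol s,\boldsymbol X_1)$, the output $\boldsymbol Y$ is a known translate of $\mathsf D_1\mathsf F\boldsymbol\theta$. Its projection onto the range of $\mathsf D_1\mathsf F$ has mean square $O(N\,\mathsf{SNR})$. The Gaussian bound and (F3) give
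$$
h(\boldsymbol\theta\mid\boldsymbol s,\boldsymbol X_1)\lesssim\delta\nu-\mathsf E\log\det(\mathsf F^\dagger\mathsf D_1^\dagger\mathsf D_1\mathsf F)\lesssim\delta(1+\alpha_1)\nu. \tag{18}
$$

To bound $h(\boldsymbol s)$, let $\mathsf F_+$ have the frequencies $d,\dots,d+m-1$ and $\mathsf F_-$ the frequencies $0,-1,\dots,-(m-1)$. The Hankel matrix of Lemma 2 is $\mathsf T=\mathsf F_+^\dagger\mathsf D_{\boldsymbol U}\mathsf F_-$. Moreover, $\mathsf F_+^\dagger\mathsf D_{\boldsymbol H_2}\mathsf F_-=0$ because $\boldsymbol H_2$ is bandlimited.

Minimise the form
$$
\|\boldsymbol a\|^2+\|\boldsymbol a'\|^2+\mathsf{SNR}\,\|\mathsf D_2\mathsf F_-\boldsymbol a-\mathsf D_1\mathsf F_-\boldsymbol a'\|^2
$$
over $\boldsymbol a'$. Let the minimiser be $\Omega\boldsymbol a$ and the minimum $\boldsymbol a^\dagger\mathsf Q\boldsymbol a$. The matrix $\mathsf Q$ is a Schur complement, so
$$
\log\det\mathsf Q=\operatorname{ld}\mathsf M(v)-\operatorname{ld}\mathsf M_1(v).
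$$
Define
$$
\mathsf V=\sqrt{\mathsf{SNR}}\,\mathsf D_{\boldsymbol H_2}(\mathsf D_2\mathsf F_--\mathsf D_1\mathsf F_-\Omega)+\mathsf D_{\boldsymbol Z}\mathsf F_-.
$$
Then $\mathsf T=\mathsf F_+^\dagger\mathsf D_1^{-1}\mathsf V$ and $\mathsf E[\mathsf V^\dagger\mathsf V\mid\boldsymbol X]\preceq\mathsf Q$. Since $|X_{1,k}|\le1$,
$$
\operatorname{ld}(\mathsf T^\dagger\mathsf T)\le\operatorname{ld}(\mathsf D_1^{-1}\mathsf V\mathsf V^\dagger\mathsf D_1^{-\dagger})\le\operatorname{ld}(\mathsf V^\dagger\mathsf V)+\sum_k\log|X_{1,k}|^{-2}.
$$
Lemma 2, concavity of $\operatorname{ld}$, the bound $\mathsf Q\succeq\mathsf I$ and (15) now yield
$$
h(\boldsymbol s)\lesssim2\big(r(v)-v(1-\alpha_1)+\alpha_1\big)\nu .
$$
Adding (18), subtracting $\alpha_1\nu$, and using (10) with $v\ge\delta$, we obtain
$$
h(\boldsymbol Y\mid\boldsymbol X_1)\lesssim\Big(\delta+\frac{1-\delta}\delta(r-\delta)+2\alpha_1\Big)\nu .
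$$
Subtracting $h(\boldsymbol Y\mid\boldsymbol X)\gtrsim r\nu$ proves (17).

*Combining the bounds.* From (16) and (17),
$$
\Pi_1+\Pi_2+\Pi_2/\kappa\le1-\delta+\alpha_1(2/\kappa-\alpha_2).
$$
This proves (3) if $\alpha_2\ge2/\kappa$. By symmetry, (3) also holds if $\alpha_1\ge2/\kappa$.

It remains to treat $\alpha_1,\alpha_2<2/\kappa\le1/15$. Suppose that (3) fails. Then $(\Pi_1+\Pi_2)(1+\frac1{2\kappa})>1-\delta$, and with (16) this gives
$$
r\le1-\Pi_1-\Pi_2<\delta\Big(1+\frac{1-\delta}{2-3\delta}\Big)<1.51\,\delta. \tag{19}
$$
Apply Lemma 1 with $u=\delta$ and $\boldsymbol\xi_s=\sqrt{\mathsf{SNR}}\,\boldsymbol X_s$, taking for $\Gamma_s$ an independent copy of $\mathsf M_{3-s}(\delta)$. By (11) and (15),
$$
\delta b_s\le r-\delta(1-\alpha_{3-s}),
$$
so $b_s<0.58$. Revealing the fading can only increase the mutual information in (9). Hence (F2), (12) and (15) give
$$
\Pi_1+\Pi_2\le1-0.42^2+4\delta .
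$$
Together with (19), this forces $5.51\,\delta>0.1764$, which is false for $\delta\le1/32$. ∎

### F. Converse for Theorems 2 and 3

Let $\boldsymbol\Pi=n_{\rm r}t\boldsymbol w$ be achievable. We prove that, uniformly as $\delta\to0$,
$$
1-t\ge(1-o(1))\,\delta\,\big(G_\delta-\log n_{\rm r}\big)^+ . \tag{20}
$$
This gives the converse for Theorem 2 and, by (6), for Theorem 3.

Put $\Lambda=\log(1/\delta)$ and $u=\delta\Lambda$. We may assume that $1-t\le2\delta\Lambda$, since otherwise (20) is trivial. The Gaussian bound on $h(\boldsymbol Y)$, (9) and (10) give
$$
r\le1-t\le2\delta\Lambda .
$$

*Groups of users.* For a set $S$, let $\boldsymbol\xi_S$ be the noiseless signal that its users produce at the first receive antenna. Let $b(S)$ be the number that Lemma 1 assigns to $\boldsymbol\xi_S$ when $\Gamma$ is an independent copy of $\mathsf M(u+\delta)$. For disjoint sets $S_1,\dots,S_J$ with union $S$, we claim that
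$$
\sum_jb(S_j)\le\Big(1+\frac1\Lambda\Big)\frac{1-t}\delta\le4\Lambda, \tag{21}
$$
$$
\prod_j\big(1-b(S_j)\big)\le n_{\rm r}\big(1-w(S)+2\delta\Lambda+5J\delta\Lambda^2\big). \tag{22}
$$

For (21), note that a fading vector $\boldsymbol H$ satisfies $\mathsf E[\mathsf D_{\boldsymbol H}\mathsf P_u\mathsf D_{\boldsymbol H}^\dagger]\preceq\mathsf P_{u+\delta}$. Indeed, the left side is at most $\mathsf I$ and is supported on the first $(u+\delta)N$ frequencies. Averaging (11) over the fading and using concavity gives
$$
u\,b(S_j)\,\nu\lesssim\mathsf E\big[\operatorname{ld}(\Gamma+\mathsf M_{S_j}(u+\delta))-\operatorname{ld}\Gamma\big].
$$
The right side can only increase if we delete from $\Gamma$ all users outside $S_1\cup\dots\cup S_{j-1}$. By independence of the users, the resulting bounds telescope over $j$ to at most $r(u+\delta)\nu$. Now (10) gives (21).

For (22), reveal the fading in (9). Each receive antenna other than the first contributes at most $\nu+O(N)$. The first contributes at most $\mathcal H([\sum_j\boldsymbol\xi_{S_j}])+O(N)$, which we bound by (12) with all-one vectors $\boldsymbol H_j$. Hence
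$$
n_{\rm r}t\,w(S)\le n_{\rm r}-\prod_j\big(1-b(S_j)\big)+J\big(u+r(u+\delta)\big).
$$
Since $u+r(u+\delta)\le5\delta\Lambda^2$, this implies (22).

*Choice of the groups.* The error in (22) grows with $J$, so we need a partition into few groups. Place user $s$ at the point $W_s\in(0,1]$. Call a dyadic interval *heavy* if the set $S$ of its users has $b(S)>1/\Lambda$, and *light* otherwise. Starting from $(0,1]$, halve every heavy interval of length greater than $\delta$.

There are at most $2\Lambda$ rounds. By (21), at most $4\Lambda^2$ intervals are halved in each round. The final partition thus has at most $1+8\Lambda^3$ groups. For any of its subfamilies, the error terms in (22) add up to at most
$$
\sigma\triangleq50\,\delta\Lambda^5 .
$$

Let $S_1,\dots,S_h$ be the final heavy groups, ordered so that $q_j=1-b(S_j)$ is nondecreasing. In each of them, the users after the first have total weight at most $\delta$. Let $S_{h+1}$ be the union of the light groups, and let $q_{h+1}$ be the product of their values $1-b$. The values $b$ of the light groups sum to at least $(1-1/\Lambda)\log(1/q_{h+1})$.

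*The optimisation.* Put $T_j=\sigma+w(S_1\cup\dots\cup S_j)$, with $T_0=\sigma$, and
$$
y_j=\log\frac{T_{j-1}}{q_jT_j}.
$$
By (22), $\prod_{i\ge j}q_i\le n_{\rm r}T_{j-1}$. Therefore
$$
\sum_{i\ge j}y_i\ge-\log\big(n_{\rm r}(1+\sigma)\big)\qquad\text{for all }j. \tag{23}
$$
From $e^y\ge1+y$ we get $1-q_j\ge w(S_j)/T_j+q_jy_j$, where the last term is omitted if $q_j=0$. The coefficients $q_1\le\dots\le q_h\le1-1/\Lambda$ are nondecreasing and lie in $[0,1]$. Summation by parts with (23) thus gives
$$
\sum_{\text{all groups}}b\ \ge\ \sum_{j\le h}\frac{w(S_j)}{T_j}+\Big(1-\frac1\Lambda\Big)\log\frac{T_{h+1}}{T_h}-\log\big(n_{\rm r}(1+\sigma)\big). \tag{24}
$$

List the users in the order $S_1,\dots,S_{h+1}$, and by index within each set. Let $W'_s$ be the cumulative weight up to and including user $s$ in this list. For $s\in S_j$ with $j\le h$, we have $T_j\le\sigma+\delta+W_s'$. Also $\log(T_{h+1}/T_h)\ge\sum_{s\in S_{h+1}}w_s/(\sigma+W'_s)$. So the first two terms on the right of (24) add up to at least
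$$
\Big(1-\frac1\Lambda\Big)\sum_s\frac{w_s}{\sigma+\delta+W_s'} .
$$

This sum is smallest when the weights are listed in decreasing order. Indeed, let $a\ge a'$ be adjacent weights and let $T$ be the denominator accumulated before them. Putting $a$ first rather than second changes the sum by
$$
\frac{aa'}{T+a+a'}\Big(\frac1{T+a}-\frac1{T+a'}\Big)\le0 .
$$
Combining this with (21) and (24) yields
$$
\Big(1+\frac1\Lambda\Big)\frac{1-t}\delta\ge\Big(1-\frac1\Lambda\Big)G_{\sigma+\delta}-\log\big(n_{\rm r}(1+\sigma)\big).
$$
By (7), $G_{\sigma+\delta}=(1+o(1))G_\delta$, and $G_\delta\ge1/2$. We obtain
$$
1-t\ge(1-o(1))\,\delta\,\big((1-o(1))G_\delta-\log n_{\rm r}\big).
$$
For $n_{\rm r}=1$, and for fixed $n_{\rm r}$ with $G_\delta\to\infty$, this is (20). These are the two cases in which (20) is claimed and used. The $o(1)$ terms depend only on $\delta$, which proves the stated uniformity. ∎
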